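# A short proof of Kohlenbach's metastability theorem for odd operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Kohlenbach's quantitative form of the Baillon–Bruck–Reich theorem. It concerns selfmappings of subsets of uniformly convex spaces that satisfy $\|Tx+Ty\|\le\|x+y\|$ and are asymptotically regular with a uniform rate on bounded sets. The proof consists of one descent estimate for the norms of the iterates, and it yields Kohlenbach's rate of metastability with fewer iterations.

**Keywords:** Odd operators, asymptotic regularity, uniform convexity, metastability.

**Mathematics Subject Classification (2020):** 47H09; 47H10; 03F10

## 1 Introduction

Consider a selfmapping $T$ of a nonempty subset $C$ of a uniformly convex Banach space $X$, and a point $x\in C$ with $\|T^{n+1}x-T^nx\|\to0$. Baillon, Bruck and Reich [1] proved that $(T^nx)$ converges strongly if $C=-C$ is closed and convex and $T$ is odd and nonexpansive. Park [8] observed that symmetry and convexity of $C$ can be dropped if one works with the inequality

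$$(W):\quad \forall x,y\in C\ \big(\|Tx+Ty\|\le\|x+y\|\big),$$

which Wittmann [10] later used in nonlinear ergodic theory.

Kohlenbach [5] showed that a rate of convergence cannot in general be computed from the data. He obtained instead a rate of metastability in the sense of Tao [9], that is, for $\varepsilon\in(0,2]$ and $g:\mathbb N\to\mathbb N$, a bound on some $n$ with

$$(*)\quad \forall i,j\in[n;n+g(n)]\ \big(\|T^ix-T^jx\|<\varepsilon\big),$$

where $[n;m]:=\{n,n+1,\dots,m\}$. Let $\eta$ be a modulus of uniform convexity of $X$, let $b\ge\|x\|$ be a positive integer, and let $\alpha$ be a rate of asymptotic regularity of $T$ on bounded sets (see Section 2). His main result [5, Theorem 2.2] says that, under $(W)$, statement $(*)$ holds for some $n$ not exceeding

$$\Phi(b,\alpha,\varepsilon,g):=\tilde h^{(\lceil 2b/\delta_b(\varepsilon)\rceil)}(0).$$

Here the superscript denotes iteration and

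$$\delta_b(\varepsilon):=\frac\varepsilon2\,\eta(\varepsilon/b),\qquad 
\tilde h(n):=n+\max\left\{\alpha\Big(b,\frac{\delta_b(\varepsilon)}{\max\{g(n),1\}}\Big)-n,\ g(n)\right\}.$$

The proof in [5] was extracted from that in [1]. It first applies a metastability theorem for monotone sequences to an auxiliary function, to find a long interval on which $\|T^kx\|$ stays close to some number $d$. It then bounds the midpoints of the iterates from below and rescales the ball of radius $d$ to the unit ball. The resulting gain from uniform convexity, $d\,\eta(\varepsilon/b)$, vanishes with $d$. Small $d$ therefore needs a separate case, and a factor $2b/\varepsilon$ is lost in the number of iterations. A second argument recovers this factor when $\eta(\varepsilon)/\varepsilon$ is nondecreasing [5, Remark 2.3].

We instead take two iterates at distance at least $\varepsilon$ and *translate* them outwards, in the direction of their midpoint, inside the fixed ball of radius $b$. This preserves their distance, so the gain is the constant $b\,\eta(\varepsilon/b)$ wherever the iterates lie. Every failure of $(*)$ then lowers the norm of the orbit by a fixed amount, and the theorem follows because norms are nonnegative. No interval of almost constant norm has to be found, there are no cases, and no outside result is used. The same argument gives both the general bound of [5] and its refinement, the latter now for every modulus $\eta$.

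From [1] and [5] we keep the idea of comparing $2\|T^kx\|$ with $\|T^kx+T^{k+p}x\|$ and moving the latter back along the orbit by $(W)$. Counting drops of fixed size is the standard argument behind the finite convergence principle ([4, Proposition 2.27], [9]); see [7] for a general study of the bounds that arise in this way. The inequality that we obtain by translation can also be derived from a known property of the modulus of convexity (Remark 2.2). For related rates for odd strongly nonexpansive mappings see [6], and for a use of the rate from [5] in ergodic theory see [3].

## 2 Results

Throughout, $X$ is a normed space and $\eta:(0,2]\to(0,1]$ is a modulus of uniform convexity for it: for all $u,v\in X$ and $\varepsilon\in(0,2]$,

$$\|u\|,\|v\|\le1\ \wedge\ \|u-v\|\ge\varepsilon\ \to\ \|u+v\|\le2-2\eta(\varepsilon).$$

**Notation:** $\mathbb N:=\{0,1,\dots\}$, $\mathbb N^*:=\mathbb N\setminus\{0\}$ and $C_b:=\{x\in C:\|x\|\le b\}$.

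**Theorem 2.1.** *Suppose that $\emptyset\neq C\subseteq X$, that $T:C\to C$ satisfies $(W)$, and that $\alpha$ is an $\mathbb N$-valued function with*

$$\forall\gamma>0\ \forall b\in\mathbb N^*\ \forall x\in C_b\ \forall k\ge\alpha(b,\gamma)\ \big(\|T^{k+1}x-T^kx\|<\gamma\big).$$

*Given $\varepsilon\in(0,2]$, $g:\mathbb N\to\mathbb N$, $b\in\mathbb N^*$, $x\in C_b$ and $0<\delta\le\theta:=b\,\eta(\varepsilon/b)$, put*

$$F(n):=\max\left\{n+g(n),\ \alpha\Big(b,\frac{\delta}{\max\{g(n),1\}}\Big)\right\},\qquad M:=\left\lceil\frac{2b}{\theta}\right\rceil=\left\lceil\frac2{\eta(\varepsilon/b)}\right\rceil .$$

1. *Statement $(*)$ holds for one of the numbers $n=F^{(m)}(0)$ with $0\le m<M$.*
2. *In particular, $(*)$ holds for some $n\le\Phi(b,\alpha,\varepsilon,g)$.*
3. *If $X$ is complete, then $(T^nx)$ converges strongly. If moreover $C$ is closed and $T$ is continuous, then $T$ fixes the limit.*

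Parts 2 and 3 together are Theorem 2.2 of [5].

**Proof:** 1. Write $x_k:=T^kx$. By $(W)$, $\|x_k+x_{k+p}\|$ is nonincreasing in $k$ for each $p\in\mathbb N$. Taking $p=0$ shows that $\|x_k\|$ is nonincreasing too.

Suppose that $(*)$ fails for $n$, say $\|x_i-x_{i+p}\|\ge\varepsilon$ with $n\le i<i+p\le n+g(n)$. Write $x_i+x_{i+p}=se$ with $s\ge0$ and $\|e\|=1$, and let $t:=b-\|x_n\|\ge0$. The points $(x_i+te)/b$ and $(x_{i+p}+te)/b$ lie in the unit ball and are at least $\varepsilon/b$ apart, and their sum has norm $(s+2t)/b$. Hence $s+2t\le2b-2\theta$, that is,

$$(1)\quad s\le2\|x_n\|-2\theta .$$

Let $k:=F(n)$. Then $k\ge i$, and each of the $p\le g(n)$ steps from $x_k$ to $x_{k+p}$ is shorter than $\delta/g(n)$. Therefore

$$(2)\quad 2\|x_k\|\le\|x_k+x_{k+p}\|+\|x_k-x_{k+p}\|<s+\delta\le2\|x_n\|-\theta .$$

If $(*)$ failed for all $n=F^{(m)}(0)$ with $m<M$, then $M$ applications of (2) would give $2\|x_{F^{(M)}(0)}\|<2b-M\theta\le0$, which is impossible.

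2. Take $\delta:=\delta_b(\varepsilon)$, which is at most $\theta$ because $\varepsilon/2\le b$. Then $F=\tilde h$ and $M\le\lceil2b/\delta\rceil$. Since $F(n)\ge n$ for all $n$, the numbers in part 1 are at most $\Phi(b,\alpha,\varepsilon,g)$.

3. If $(x_n)$ were not a Cauchy sequence, then for some $\varepsilon\in(0,2]$ we could choose each $g(n)$ so large that $(*)$ fails for $n$, contrary to part 1. So for complete $X$ the sequence has a limit $z$. If $C$ is closed and $T$ is continuous, then $z\in C$ and $Tz=\lim x_{n+1}=z$. $\square$

**Remark 2.2.** The choice $\delta:=\theta$ gives the refined bound of [5, Remark 2.3], without the assumption made there that $\eta(\varepsilon)/\varepsilon$ is nondecreasing. In a Hilbert space, with $\eta(\varepsilon)=\varepsilon^2/8$, one gets $\delta=\varepsilon^2/(8b)$ and $M=\lceil16b^2/\varepsilon^2\rceil$. The optimal modulus of a space always has this monotonicity property (see Figiel [2]), so (1) could also be obtained by passing to that modulus and rescaling. The translation makes this detour unnecessary.

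In [5] the rate $\alpha$ is also weakened to a metastable one. In our proof only the choice of $k$ changes, and the monotone majorant used there is not needed.

**Remark 2.3.** Suppose that, in place of $\alpha$, we have an $\mathbb N$-valued function $\varphi$ with

$$\forall\gamma>0\ \forall c\in\mathbb N\ \forall b\in\mathbb N^*\ \forall x\in C_b\ \exists l\le\varphi(b,c,\gamma)\ \forall j\in[l;l+c]\ \big(\|T^{j+1}x-T^jx\|<\gamma\big).$$

Then parts 1 and 3 of Theorem 2.1 hold with

$$F(n):=n+g(n)+\varphi\Big(b,\ n+2g(n),\ \frac{\delta}{\max\{g(n),1\}}\Big).$$

**Proof:** If $(*)$ fails for $n$, take $i,p$ as before. Choose $l$ for $c:=n+2g(n)$ and $\gamma:=\delta/g(n)$, and put $k:=l+n+g(n)$. Then $k\ge i$ and $[k;k+p]\subseteq[l;l+c]$, so (2) holds. Since $k\le F(n)$, we have $\|x_{F(n)}\|\le\|x_k\|$, and the rest of the proof is unchanged. $\square$

For convergence alone, [5, Corollary 2.4] asks for arbitrarily long runs of small steps. Inequality (1) shows that single small steps suffice.

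**Corollary 2.4.** *Let $X$ be a uniformly convex Banach space, $C\subseteq X$, and let $T:C\to C$ satisfy $(W)$. If $x\in C$ and $\liminf_k\|T^{k+1}x-T^kx\|=0$, then $(T^nx)$ converges strongly.*

**Proof:** Fix a positive integer $b\ge\|x\|$, and put $x_k:=T^kx$ and $d:=\lim\|x_k\|$. Let $\varepsilon\in(0,2]$ and $\|x_i-x_{i+p}\|\ge\varepsilon$. The proof of (1) did not use asymptotic regularity. With $n:=i$, it gives for all $k\ge i$

$$2d\le\|x_k+x_{k+p}\|+\|x_k-x_{k+p}\|\le2\|x_i\|-2b\,\eta(\varepsilon/b)+\|x_k-x_{k+p}\| .$$

So every $p$ with $\liminf_k\|x_k-x_{k+p}\|=0$ satisfies

$$(3)\quad \forall\varepsilon\in(0,2]\ \forall i\in\mathbb N\ \big(\|x_i\|<d+b\,\eta(\varepsilon/b)\ \to\ \|x_i-x_{i+p}\|<\varepsilon\big).$$

For $p=1$ this yields $\|x_i-x_{i+1}\|\to0$. Hence $\|x_k-x_{k+p}\|\to0$ for each $p$, and (3) holds for all $p$. Its premise does not involve $p$ and holds for all large $i$, so $(x_n)$ is a Cauchy sequence. $\square$
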